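\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}_\mu}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}^2}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of Global Convergence in Training\\ Large-Scale Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao et al.\ (2024) gave conditions under which gradient flow with weight decay $\lambda$ drives the risk of a wide and deep Transformer down to $O(\lambda)$. We give a short, self-contained proof of their theorem. First, we write finite and infinite Transformers as one integral equation, driven by an atomic or a diffuse measure in depth. One stability estimate for this equation yields well-posedness, the mean-field approximation and stationarity of the limit. Then we read the risk bound off the stationarity equation for the homogeneous weights. The result is stronger than the original: the sampling error involves the total number of heads, the coefficient of $\lambda$ is explicit, and $\lambda=0$ is allowed. The proof also reveals that the separation hypothesis of the theorem can be met only when $\lambda=0$. The same argument gives a companion theorem whose hypothesis is compatible with weight decay.
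\end{abstract}

\section{Introduction}

Large Transformers \cite{vaswani} are routinely trained to small loss by gradient methods, although the objective is not convex. Mean-field theory approaches this fact by replacing the heads of each layer with a probability distribution and the sequence of layers with a differential equation. The method was developed for shallow networks \cite{cb} and for ResNets \cite{lu,ding22,ding21}.

Gao, Cao, Li, He, Wang, Liu, Klusowski and Fan \cite{gao} carried it over to Transformers. Their main result \cite[Theorem 4.1]{gao} concerns a mean-field flow that converges to a bounded limit whose support has a separation property. It states that large finite Transformers then reach risk $O(\lambda)$. It rests on an approximation theorem \cite[Theorem 3.1]{gao}. The two proofs use fifteen lemmas, two intermediate network models and the theory of gradient flows in Wasserstein space. Most estimates are proved twice, once for the finite model and once for its limit.

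We know of no other proof of the global theorem. For the approximation step, the simplest argument we know is that of Chizat \cite{chizat}. It couples the heads to independent copies of the limit dynamics, and compares the layer recursion with the limiting ODE through a stochastic approximation lemma. His theorem for generic blocks concerns finitely many descent steps, finitely many data points and globally Lipschitz blocks. We keep this coupling, but need no separate comparison of a recursion with an ODE.

\subsection{Our contribution}

We prove both theorems of \cite{gao} (Theorems \ref{thm:approx} and \ref{thm:global}), without using any result of that paper. There are two simplifications.
\begin{enumerate}
\item[i.] A finite Transformer, including its alternating layers and its backpropagation, is \emph{exactly} the mean-field model evaluated at an atomic measure. Each estimate is therefore proved once. Discretization in depth and sampling in width become a single perturbation of the initial measure.
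\item[ii.] The encoder is linear in its homogeneous weights $\alpha_1$, so stationarity in these weights is an equation $A(\alpha_2)+\lambda\alpha_1=0$. This equation replaces the construction of a descent direction and the use of connectedness of the support.
\end{enumerate}
The second point also exposes a defect in the original statement. For $\lambda>0$ the equation determines $\alpha_1$ from $\alpha_2$, which is incompatible with separation. So the theorem of \cite{gao}, which assumes $\lambda>0$, is true but has no instances. We do not argue from this inconsistency. Our proof covers $\lambda=0$, where the hypotheses can be met. It also gives Theorem \ref{thm:cover}, whose hypotheses can be met for $\lambda>0$.

\paragraph{Additional related works.} Appendix \ref{app:related} lists the ideas we borrow and discusses recent results.

\paragraph{Notations.} Matrices in $\R^{D\times(N+1)}$ are treated as vectors, with Euclidean norm $|\cdot|$ and inner product $\ip\cdot\cdot$. Jacobians carry the operator norm. The norm $\|\sigma\|_{\mathrm{BL}}$ is the supremum of $\int\chi\,d\sigma$ over $1$-Lipschitz $\chi$ with $|\chi|\le1$. The \emph{parameters of the assumptions} are $N,D$ and the quantities $R_0,C_\rho,B,K_y,K,\phi$ introduced below. A constant written $C_r$ depends only on these and on its subscript, and may change from line to line.

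\section{Transformer model}

We use the model of \cite{gao}.

\subsection{Data setting}
An input is a matrix $H\in\R^{D\times(N+1)}$ whose columns are tokens. It has law $\mu$, with support $\cH$, and carries a label $y(H)\in\R$.

\subsection{Model}
Let $f(T,\theta)$ be an attention head and $h(T,w)$ a feed-forward head. The network has $L$ blocks of width $M$, indexed by $t\in\{0,\frac1L,\dots,\frac{L-1}L\}$, with parameters $\Theta=(\theta_{t,j},w_{t,j})_{t,j}$. Starting from $\widehat T(0)=H$, it computes
\begin{equation}\label{eq:net}
\begin{aligned}
\widehat T(t+\tfrac1{2L})&=\widehat T(t)+\frac1{2ML}\sum_{j=1}^M f\big(\widehat T(t),\theta_{t,j}\big),\\
\widehat T(t+\tfrac1L)&=\widehat T(t+\tfrac1{2L})+\frac1{2ML}\sum_{j=1}^M h\big(\widehat T(t+\tfrac1{2L}),w_{t,j}\big).
\end{aligned}
\end{equation}
The prediction is a fixed entry of $\widehat T(1)$. We write it as $\ip{E}{\widehat T(1)}$, where $|E|=1$.

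\subsection{Gradient flow}
For $\lambda\ge0$, the risk and the objective are
\[
\widehat R(\Theta)=\tfrac12\E\big(\ip E{\widehat T(1)}-y(H)\big)^2,\qquad
\widehat Q(\Theta)=\widehat R(\Theta)+\frac\lambda{2ML}\sum_{t,j}\big(|\theta_{t,j}|^2+|w_{t,j}|^2\big).
\]
Training follows
\begin{equation}\label{eq:GF}
\partial_\tau\Theta^{(\tau)}=-ML\,\nabla\widehat Q(\Theta^{(\tau)}).
\end{equation}
Let $\cP$ be the set of measures $\rho=\rho_t(d\theta,dw)\,dt$, $t\in[0,1]$, whose slices $\rho_t$ are probability measures and are Lipschitz in $t$ for $\|\cdot\|_{\mathrm{BL}}$. Fix $\rho_0\in\cP$ with Lipschitz constant $C_\rho$ and with slices supported in $\{|\theta|^2+|w|^2\le R_0^2\}$. The $ML$ initial pairs $(\theta^{(0)}_{t,j},w^{(0)}_{t,j})\sim\rho_{0,t}$ are drawn independently.

\section{Approximation by the mean-field limit}\label{sec:approx}

\subsection{Assumptions}
A \emph{unit} $u$ is either a parameter $\theta$ or a parameter $w$. The set $U$ of units is thus a disjoint union of two Euclidean spaces. We let $g(T,u)$ be $f(T,\theta)$ or $h(T,w)$, according to the type of $u$. Differences of units and Lipschitz conditions in $u$ always refer to units of the same type.

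\begin{assumption}[Data]\label{a1}
On $\cH$ we have $|H|\le B$ and $|y(H)|\le B$, and $y$ is $K_y$-Lipschitz.
\end{assumption}

\begin{assumption}[Growth]\label{a2}
The map $g$ is differentiable, and for a constant $K$ and an increasing function $\phi$,
\[
|g|\le K(1+|T|)(1+|u|^2),\quad |\nabla_ug|\le\phi(|T|)(1+|u|),\quad |\nabla_Tg|\le\phi(|T|)(1+|u|^2).
\]
\end{assumption}

\begin{assumption}[Local smoothness]\label{a3}
For every $r$, both $\nabla_Tg$ and $\nabla_ug$ are $\phi(r)$-Lipschitz on $\{|T|\le r,\ |u|\le r\}$.
\end{assumption}

\paragraph{Remark} These follow from Assumptions 1--3 of \cite{gao}, with constants adjusted for equivalent norms. Their Assumption 3 bounds the $\mu$-expectation of the increments of $\nabla_Tg$ and $\nabla_ug$, in each variable, along \emph{all} Lipschitz maps $T_1(H),T_2(H)$. Taking constant maps removes the expectation and gives our Assumption \ref{a3}.

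\subsection{Continuous Transformer and Wasserstein gradient flow}
Put $Z_r=\{u\in U:|u|\le r\}\times[0,1]$. A \emph{configuration} is a probability measure $\nu(du,ds)$ on some $Z_r$ whose depth marginal is either uniform on $\{k/2L:0\le k<2L\}$ or Lebesgue measure. In the second case we call $\nu$ \emph{diffuse}. For an interval $I\subset[0,1]$, we write $\int_I$ for the integral over $(u,s)\in U\times I$.

The forward and backward states of a configuration are defined by
\begin{align}
T_\nu(H,t)&=H+\int_{[0,t)}g(T_\nu(H,s),u)\,d\nu,\label{eq:T}\\
p_\nu(H,t)&=\big(\ip E{T_\nu(H,1)}-y(H)\big)E+\int_{(t,1]}\nabla_Tg(T_\nu(H,s),u)^\top p_\nu(H,s)\,d\nu.\label{eq:p}
\end{align}
Both integrals exclude $s=t$. The risk, the objective and the gradient field are
\begin{gather*}
R(\nu)=\tfrac12\E|p_\nu(H,1)|^2,\qquad Q(\nu)=R(\nu)+\lambda\int|u|^2d\nu,\\
G_\nu(u,t)=\tfrac12\E\big[\nabla_ug(T_\nu(H,t),u)^\top p_\nu(H,t)\big]+\lambda u.
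\end{gather*}
The two models of \cite{gao} are special cases.
\begin{itemize}
\item \emph{Finite Transformer.} Take $\nu_\Theta=\frac1{2ML}\sum_{t,j}\big(\delta_{(\theta_{t,j},\,t)}+\delta_{(w_{t,j},\,t+1/2L)}\big)$. Then \eqref{eq:T} at the grid points is \eqref{eq:net}. Hence $R(\nu_\Theta)=\widehat R(\Theta)$ and $Q(\nu_\Theta)=\widehat Q(\Theta)$.
\item \emph{Continuous Transformer.} For $\rho=\rho_t\,dt$ with bounded support, let $\nu_\rho$ be the average of its $(\theta,t)$-marginal and its $(w,t)$-marginal. Then \eqref{eq:T} is the ODE $\dot T=\int\frac12(f+h)\,d\rho_t$, and \eqref{eq:p} is its adjoint equation.\footnote{In \cite{gao} the solution of this adjoint equation is displayed as a matrix exponential, which has to be read as time-ordered.} We write $T_\rho$, $Q(\rho)$ and so on for the quantities attached to $\nu_\rho$.
\end{itemize}
The \emph{Wasserstein gradient flow} is the weakly continuous distributional solution of
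\begin{equation}\label{eq:WGF}
\partial_\tau\rho^{(\tau)}=\mathrm{div}_\theta\big(\rho^{(\tau)}G_{\rho^{(\tau)}}(\theta,t)\big)+\mathrm{div}_w\big(\rho^{(\tau)}G_{\rho^{(\tau)}}(w,t)\big),\qquad\rho^{(0)}=\rho_0,
\end{equation}
with support bounded on bounded time intervals.

A \emph{displacement of size $\eta$} from $\nu$ to $\nu'$ is the law $\gamma$ of a triple $(u,u',s)$ with $(u,s)\sim\nu$, $(u',s)\sim\nu'$ and $|u'-u|\le\eta$.

\begin{proposition}[Gradient formula]\label{prop:grad}
Under Assumptions \ref{a1}--\ref{a3}, if $\gamma$ is a displacement of size $\eta$ between configurations $\nu,\nu'$ on $Z_r$, then
\[
\Big|Q(\nu')-Q(\nu)-2\int\ip{G_\nu(u,s)}{u'-u}\,d\gamma\Big|\le(C_r+\lambda)\eta^2 .
\]
\end{proposition}

Let $\mathcal X$ be the Banach space of bounded, type-preserving Borel maps $X:Z_{R_0}\to U$, with the supremum norm. Write $X_\#\pi$ for the image of $\pi$ under $(u,t)\mapsto(X(u,t),t)$.

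\begin{proposition}[Existence and uniqueness of both flows]\label{prop:flow}
Under Assumptions \ref{a1}--\ref{a3}, for every configuration $\pi$ on $Z_{R_0}$, the equation
\begin{equation}\label{eq:X}
\partial_\tau X^\tau(u,t)=-G_{\nu^\tau}(X^\tau(u,t),t),\qquad\nu^\tau=X^\tau_\#\pi,\qquad X^0(u,t)=u,
\end{equation}
has a unique solution in $\mathcal X$ for all $\tau\ge0$. Moreover:
\begin{enumerate}
\item[i.] $\frac d{d\tau}Q(\nu^\tau)=-2\int|G_{\nu^\tau}|^2d\nu^\tau$.
\item[ii.] $\sup_{\tau\le\tau_0}\|X^\tau\|_\infty$ is bounded in terms of $\tau_0$, $\lambda$ and the parameters of the assumptions.
\item[iii.] Moving each unit by $X^\tau$ gives the unique solution of \eqref{eq:GF} when $\pi=\nu_{\Theta^{(0)}}$, and the unique solution of \eqref{eq:WGF} when $\pi=\nu_{\rho_0}$.
\end{enumerate}
\end{proposition}

\subsection{Approximation of large-scale Transformers}
For $L,M\ge1$ and $\delta>0$, set
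\[
\err=\frac1L+\sqrt{\frac{\delta+\log(L+1)}{ML}} .
\]

\begin{theorem}[Finite-time approximation]\label{thm:approx}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\tau_0>0$. With probability at least $1-e^{-\delta}$, for all $\tau\le\tau_0$, all $H\in\cH$ and all grid depths $t$,
\[
|\widehat T_{\Theta^{(\tau)}}(H,t)-T_{\rho^{(\tau)}}(H,t)|+|\widehat R(\Theta^{(\tau)})-R(\rho^{(\tau)})|+|\widehat Q(\Theta^{(\tau)})-Q(\rho^{(\tau)})|\le C_1\,\err .
\]
The constant $C_1$ depends only on $\tau_0$, $\lambda$ and the parameters of the assumptions.
\end{theorem}

The bound in \cite{gao} has $M$ in place of $ML$. The role of $ML$ as the effective width was found by Chizat \cite{chizat}.

\section{Global convergence of gradient flow}\label{sec:global}

\subsection{An additional assumption}

\begin{assumption}[Homogeneity and universality]\label{a4}
The units of one of the two types can be written $\alpha=(\alpha_1,\alpha_2)$ so that:
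\begin{enumerate}
\item[i.] $g(T,c\alpha_1,\alpha_2)=c\,g(T,\alpha_1,\alpha_2)$ for all $c\in\R$.
\item[ii.] For some compact set $\cK$, the maps $g(\cdot,\alpha)$ with $\alpha_2\in\cK$ span a dense subspace of $\mathcal C(\mathcal B,\R^{D\times(N+1)})$ for every closed ball $\mathcal B$ centered at $0$.
\end{enumerate}
\end{assumption}

This is Assumption 4 of \cite{gao}. It forces $\cK\ne\emptyset$ and $\dim\alpha_1\ge1$, since otherwise the span is $\{0\}$. The growth bound in \cite{gao} has $|T|$ where ours has $1+|T|$. That version gives $g(0,u)=0$ and so conflicts with (ii); our weaker Assumption \ref{a2} does not.

\subsection{Global convergence result}
For $\rho_\infty\in\cP$, let $\Sigma_t$ be the set of $\alpha$-components of the points of $\mathrm{supp}\,\rho_{\infty,t}$. A set \emph{separates} two spheres if it meets every path joining them.

\begin{theorem}[Global convergence up to $\lambda$]\label{thm:global}
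Let Assumptions \ref{a1}--\ref{a4} hold, let $\lambda\ge0$, and let $\rho^{(\tau)}$ converge weakly to $\rho_\infty\in\cP$. Suppose that for some $R_\infty>1$:
\begin{enumerate}
\item[i.] $\rho^{(\tau)}$ is supported in $\{|\theta|^2+|w|^2\le R_\infty^2\}\times[0,1]$ for all large $\tau$.
\item[ii.] $\Sigma_{t^*}\supset\cD\times\cK$ for some $t^*\in[0,1]$ and some $\cD$ that separates the spheres $|\alpha_1|=1/R_\infty$ and $|\alpha_1|=R_\infty$.
\end{enumerate}
Then for every $\epsilon>0$ there is $\tau_0>0$ such that, for all $L,M\ge1$ and $\delta>0$, with probability at least $1-e^{-\delta}$,
\begin{equation}\label{eq:main}
\sup_{\tau\ge\tau_0}\widehat R(\Theta^{(\tau)})\le\epsilon+C_1\,\err+C_2\lambda .
\end{equation}
Here $C_1$ is the constant of Theorem \ref{thm:approx} and $C_2=R_\infty^2/2$.
\end{theorem}

This contains \cite[Theorem 4.1]{gao}. Each of the two alternative support conditions there implies (ii), and our error term and failure probability are no larger.

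The proof will show that the hypotheses, including (ii), force $\lambda=0$. The next result asks only that the non-homogeneous weights cover $\cK$.

\begin{theorem}[Global convergence without separation]\label{thm:cover}
In Theorem \ref{thm:global}, replace (ii) by the weaker condition
\begin{enumerate}
\item[ii$^\circ$.] For some $t^*\in[0,1]$, every $\alpha_2\in\cK$ is the second component of a point of $\Sigma_{t^*}$.
\end{enumerate}
Then \eqref{eq:main} holds with a constant $C_2$ that depends only on $\epsilon$, $R_\infty$, $g$, $\cK$ and the parameters of the assumptions.
\end{theorem}

Since $C_2$ is independent of $\lambda$, the risk is eventually at most $3\epsilon$, with high probability, once $\lambda\le\epsilon/C_2$ and $L$ is large. For a finite training set, $C_2$ can be taken to depend on $\mu$ instead of $\epsilon$ (Appendix \ref{app:global}). Appendix \ref{app:example} shows that the hypotheses of both theorems can be met.

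\section{Proof ideas of main theorems}

\paragraph{Idea for Theorem \ref{thm:approx}} Both flows solve \eqref{eq:X}, from different initial measures. By Gr\"onwall's inequality, their distance is controlled by the difference of these measures, tested against a deterministic, finite-dimensional family of Lipschitz functions. Hoeffding's inequality bounds this difference.

\paragraph{Idea for Theorems \ref{thm:global} and \ref{thm:cover}} Let $A(\alpha_2)$ be the correlation of the backward state with the feature $\alpha_2$. In the limit, $A(\alpha_2)=-\lambda\alpha_1$ on the support. So $A$ vanishes on $\cK$ under (ii), and is $O(\lambda)$ under (ii$^\circ$). By universality the backward state is then small, and with it the risk. The finite network inherits this at one time $\tau_0$, and its objective cannot increase afterwards.

\section{Conclusion}
Allowing atoms in depth turns the finite Transformer into an instance of its own mean-field model, and most of the analysis reduces to one stability estimate. As in \cite{gao}, the convergence of the mean-field flow and the support condition on its limit are hypotheses. We do not know whether (ii$^\circ$) holds for typical training problems, or whether $C_2$ in Theorem \ref{thm:cover} can always be chosen independently of $\epsilon$.

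\appendix

\section{Overview of Appendix}
Appendix \ref{app:related} discusses related work. Appendix \ref{app:setup} proves the stability estimate. Appendices \ref{app:approx} and \ref{app:global} prove the results of Sections \ref{sec:approx} and \ref{sec:global}. Appendix \ref{app:example} gives an example, which the proofs do not use.

\section{Additional related work}\label{app:related}

\textbf{Sources of the argument.} Treating difference and differential equations as one measure-driven equation is classical \cite{schwabik}. So is the coupling through characteristics \cite{dob,szn}, which is applied to deep networks in \cite{ding22,gao,chizat}. Testing the backward state against a universal approximation of itself comes from Lu et al.\ \cite{lu}; see also \cite{ding22,gao}. Partial homogeneity and separation come from Chizat and Bach \cite{cb}, and are developed further in \cite{ding21,ppp}. For shallow models, Yarotsky \cite[Proposition 2]{yar} combines stationarity, linear output weights and density of the features. The last step of our proof, approximation up to $\tau_0$ followed by monotonicity, is that of \cite{gao}.

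\medskip\noindent\textbf{Mean-field theory of deep models.} Well-posedness without weight decay is known for ResNets \cite{ding21,bpv} and for Transformers acting on token distributions \cite{bhfp}. The convergence results for deep models in \cite{bpv,bhfp,hl} do not assume that the flow converges, but they are local. Scaling limits for AdamW and for growing embedding dimension appear in \cite{gr} and \cite{ccm}.

\section{Proof setup}\label{app:setup}
Assumptions \ref{a1}--\ref{a3} are in force from now on.

\subsection{Additional technical notations}
We use Gr\"onwall's inequality for a finite measure $m$ on $[0,1]$. If $x\ge0$ is bounded and Borel, and $x(t)\le a+\int_{[0,t)}x\,dm$ for all $t$, then $x\le a\,e^{m([0,1])}$. To see this, iterate the inequality and note that, by symmetry, the set $\{s_1<\dots<s_k\}$ has $m^{\otimes k}$-measure at most $m([0,1])^k/k!$. Atoms are allowed. The same holds with $(t,1]$ in place of $[0,t)$.

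Write $S_\nu=(T_\nu,p_\nu)$, and collect the integrands of \eqref{eq:T}, \eqref{eq:p} and the penalty in
\[
\varphi(T,p,u)=\big(g(T,u),\ \nabla_Tg(T,u)^\top p,\ |u|^2\big).
\]
This map is bounded and Lipschitz on bounded sets. For a configuration $\nu$ and a signed measure $\sigma$, define the seminorm
\[
\|\sigma\|_\nu=\sup_{H\in\cH,\ I\text{ interval}}\Big|\int_I\varphi(S_\nu(H,s),u)\,d\sigma\Big| .
\]

\subsection{The stability lemma}

\begin{lemma}[Bounds and stability]\label{lem:stab}
Equations \eqref{eq:T}--\eqref{eq:p} have a unique bounded solution for every configuration. Let $\nu,\nu'$ be configurations on $Z_r$.
\begin{enumerate}
\item[i.] If $\int|u|^2d\nu\le V$, then $|S_\nu|\le C_V$ and $|G_\nu(u,t)|\le(C_V+\lambda)(1+|u|)$.
\item[ii.] For $H,H'\in\cH$, $t\in[0,1]$ and $|u|,|u'|\le r$,
\begin{align*}
|S_{\nu'}(H',t)-S_\nu(H,t)|&\le C_r\big(|H'-H|+\|\nu'-\nu\|_\nu\big),\\
|G_{\nu'}(u',t)-G_\nu(u,t)|&\le(C_r+\lambda)\big(|u'-u|+\|\nu'-\nu\|_\nu\big),\\
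|R(\nu')-R(\nu)|+|Q(\nu')-Q(\nu)|&\le(C_r+\lambda)\|\nu'-\nu\|_\nu .
\end{align*}
\item[iii.] If configurations $\nu_1,\nu_2$ on $Z_r$ differ by a displacement of size $\eta$, then $\|\nu_1-\nu_2\|_\nu\le C_r\eta$.
\item[iv.] If $\nu$ is diffuse, then $S_\nu(H,t)$ and $G_\nu(u,t)$, for $|u|\le r$, are $C_r$-Lipschitz in $t$. If also $\nu_n\to\nu$ weakly, with $\nu_n$ diffuse on $Z_r$, then $\|\nu_n-\nu\|_\nu\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the grid, the equations are explicit recursions. In the diffuse case they are ODEs whose right-hand sides are measurable in $t$, and locally Lipschitz with linear growth in the state, uniformly in $t$. This gives existence and uniqueness.

(i) By Assumption \ref{a2},
\[
1+|T_\nu(t)|\le1+B+\int_{[0,t)}K(1+|u|^2)(1+|T_\nu(s)|)\,d\nu .
\]
Gr\"onwall's inequality gives $|T_\nu|\le b:=(1+B)e^{K(1+V)}$. In the same way, $|p_\nu|\le(b+B)e^{\phi(b)(1+V)}$. The bound on $G_\nu$ follows from the bound on $\nabla_ug$.

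(ii) Put $(T,p)=S_\nu(H,\cdot)$, $(T',p')=S_{\nu'}(H',\cdot)$ and $d=|H'-H|+\|\nu'-\nu\|_\nu$. All states are bounded by (i). We have
\[
T'(t)-T(t)=H'-H+\int_{[0,t)}g(T,u)\,d(\nu'-\nu)+\int_{[0,t)}\big[g(T',u)-g(T,u)\big]d\nu' .
\]
Hence $|T'-T|(t)\le d+C_r\int_{[0,t)}|T'-T|\,d\nu'$, and so $|T'-T|\le C_rd$. Split \eqref{eq:p} in the same way. The bound just proved and the Lipschitz continuity of $y$ give
\[
|p'-p|(t)\le C_rd+C_r\int_{(t,1]}|p'-p|\,d\nu',
\]
and so $|p'-p|\le C_rd$. The other two estimates follow from the definitions of $G$, $R$ and $Q$, because $\nabla_ug$ is locally Lipschitz and $|u|^2$ is a coordinate of $\varphi$.

(iii) This is the Lipschitz continuity of $\varphi$ in $u$.

(iv) The integrands in \eqref{eq:T}--\eqref{eq:p} are bounded and the depth marginal is Lebesgue measure. So $S_\nu$, and hence $G_\nu$, is Lipschitz in $t$. Now consider the functions
\[
(H,t_1,t_2)\mapsto\int_{[t_1,t_2]}\varphi(S_\nu(H,s),u)\,d(\nu_n-\nu).
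\]
They tend to $0$ pointwise, since the integrand is continuous and $\nu$ gives no mass to the depths $t_1,t_2$. They are equi-Lipschitz on a compact set, so the convergence is uniform.
\end{proof}

\section{Proofs of main results in Section \ref{sec:approx}}\label{app:approx}

\subsection{Proof of Proposition \ref{prop:grad}}
Fix $H$, and put $p=p_\nu$ and $\Delta=T_{\nu'}-T_\nu$. Lemma \ref{lem:stab}(ii),(iii) gives $\Delta=O(\eta)$. By \eqref{eq:T} and Assumption \ref{a3}, $\Delta(t)=\int_{[0,t)}a\,d\gamma$, where
\[
a=g(T_{\nu'}(s),u')-g(T_\nu(s),u)=\nabla_Tg\,\Delta(s)+\nabla_ug\,(u'-u)+O(\eta^2)
\]
and the Jacobians are taken at $(T_\nu(s),u)$. Let bars denote a second copy of the variables. By \eqref{eq:p} and Fubini's theorem,
\[
\int\ip{p(s)-p(1)}{a}\,d\gamma=\iint_{s<\bar s}\ip{\nabla_Tg(T_\nu(\bar s),\bar u)^\top p(\bar s)}{a}\,d\gamma\,d\bar\gamma=\int\ip{p(s)}{\nabla_Tg\,\Delta(s)}\,d\gamma .
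\]
There is no mass at depth $1$, so $\Delta(1)=\int a\,d\gamma$. Therefore
\[
\ip{p(1)}{\Delta(1)}=\int\ip{p(s)}{a-\nabla_Tg\,\Delta(s)}\,d\gamma=\int\ip{\nabla_ug^\top p(s)}{u'-u}\,d\gamma+O(\eta^2).
\]
The risk changes by $\E\ip{p(1)}{\Delta(1)}+O(\eta^2)$. The penalty changes by $2\lambda\int\ip u{u'-u}\,d\gamma$, up to an error of at most $\lambda\eta^2$. Adding the two gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:flow}}
By Lemma \ref{lem:stab}(i)--(iii), the right-hand side of \eqref{eq:X} is bounded and Lipschitz on bounded subsets of $\mathcal X$. The Picard--Lindel\"of theorem gives a unique solution, which continues as long as it stays bounded. Proposition \ref{prop:grad} gives (i). By (i) and the Cauchy--Schwarz inequality,
\[
\int|X^\tau-X^0|^2d\pi\le\tau\int_0^\tau\!\!\int|G_{\nu^{\tau'}}|^2d\nu^{\tau'}d\tau'\le\frac\tau2\,Q(\pi)\le\frac\tau2\big(C_{R_0}+\lambda R_0^2\big).
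\]
So the second moment of $\nu^\tau$ is bounded for $\tau\le\tau_0$. Lemma \ref{lem:stab}(i) then gives $|\partial_\tau X^\tau|\le C(1+|X^\tau|)$, with $C$ depending only on the quantities listed in (ii). Gr\"onwall's inequality proves (ii), and with it global existence.

For (iii), apply Proposition \ref{prop:grad} to the displacement that pairs corresponding units of two parameter sets $\Theta,\Theta'$. Each unit has mass $1/2ML$, so the component of $ML\,\nabla\widehat Q(\Theta)$ at a unit $u$ of depth $s$ is $G_{\nu_\Theta}(u,s)$. This field is locally Lipschitz in $\Theta$, so the moved units form the only solution of \eqref{eq:GF}.

For $\pi=\nu_{\rho_0}$, the chain rule shows that the image of $\rho_0$ under $(\theta,w,t)\mapsto(X^\tau(\theta,t),X^\tau(w,t),t)$ solves \eqref{eq:WGF}. Conversely, any solution of \eqref{eq:WGF} keeps its Lebesgue depth marginal. By Lemma \ref{lem:stab}, its velocity is continuous, and is locally Lipschitz with linear growth in $(\theta,w,t)$, uniformly on bounded time intervals. For such a velocity, a weakly continuous, boundedly supported solution of the continuity equation is the image of its initial value under the flow of the velocity \cite[Proposition 8.1.8]{ags}. That flow solves \eqref{eq:X}, so it equals $X^\tau$. \qed

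\subsection{Proof of Theorem \ref{thm:approx}}
Let $(X^\tau,\nu^\tau)$ and $(\widehat X^\tau,\widehat\nu^\tau)$ solve \eqref{eq:X} for $\pi=\nu_{\rho_0}$ and for $\widehat\pi=\nu_{\Theta^{(0)}}$. Below, $\tau\le\tau_0$, and $C$ depends only on $\tau_0$, $\lambda$ and the parameters of the assumptions. By Proposition \ref{prop:flow}(ii), Lemma \ref{lem:stab} applies with $r=C$.

\step{Step I: Reduce to the initialization.} Define
\[
\psi_{\tau,H}(u,s)=\varphi\big(S_{\nu^\tau}(H,s),X^\tau(u,s)\big),\qquad
\cE=\sup_{\tau,H,I}\Big|\int_I\psi_{\tau,H}\,d(\widehat\pi-\pi)\Big| .
\]
Write $\widehat\nu^\tau-\nu^\tau=(\widehat X^\tau_\#\widehat\pi-X^\tau_\#\widehat\pi)+X^\tau_\#(\widehat\pi-\pi)$. Lemma \ref{lem:stab}(iii) gives
\[
\|\widehat\nu^\tau-\nu^\tau\|_{\nu^\tau}\le C\|\widehat X^\tau-X^\tau\|_\infty+\cE .
\]
By \eqref{eq:X} and Lemma \ref{lem:stab}(ii),
\[
\|\widehat X^\tau-X^\tau\|_\infty\le C\int_0^\tau\big(\|\widehat X^{\tau'}-X^{\tau'}\|_\infty+\cE\big)\,d\tau' .
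\]
Gr\"onwall's inequality bounds both left-hand sides by $C\cE$. By Lemma \ref{lem:stab}(ii), the three differences in the theorem are then at most $C\cE$.

\step{Step II: Reduce to finitely many test functions.} The function $\psi$ is deterministic and bounded by $C$. It is also $C$-Lipschitz in $(\tau,H,u,s)$. Indeed, $X^\tau(u,s)$ is Lipschitz in $\tau$ because $G_{\nu^\tau}$ is bounded. It is Lipschitz in $(u,s)$ by Gr\"onwall's inequality, because $G_{\nu^\tau}$ is. Then $S_{\nu^\tau}(H,s)$ is Lipschitz in $(\tau,H,s)$ by Lemma \ref{lem:stab}(ii)--(iv).

Restrict $(\tau,H)$ to a $1/L$-net of $[0,\tau_0]\times\cH$, and $I$ to the intervals $[k/L,k'/L)$. Every interval differs from one of these by a set of mass at most $2/L$, under both $\pi$ and $\widehat\pi$. So the restriction lowers $\cE$ by at most $C/L$. At most $(L+1)^C$ choices of $\tau$, $H$, $I$ and a coordinate of $\psi$ remain.

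\step{Step III: Apply Hoeffding's inequality.} For each remaining choice,
\[
\int_I\psi\,d\widehat\pi=\sum_{t\in I}\sum_{j=1}^M\frac{\psi(\theta^{(0)}_{t,j},t)+\psi(w^{(0)}_{t,j},t+\frac1{2L})}{2ML}
\]
is a sum of at most $ML$ independent terms, each bounded by $C/(ML)$. Up to $C/L$, its mean is a Riemann sum over $I$ of the function $t\mapsto\frac12\int[\psi(\theta,t)+\psi(w,t)]\,d\rho_{0,t}$. This function is $C$-Lipschitz because $\rho_0\in\cP$. So the mean is within $C/L$ of $\int_I\psi\,d\pi$. Hoeffding's inequality and a union bound give
\[
\mathbb P(\cE>C/L+z)\le2(L+1)^C\exp(-MLz^2/C),\qquad z>0 .
\]
Take $z$ to be a large constant times $\sqrt{(\delta+\log(L+1))/(ML)}$. Then $\cE\le C\,\err$ with probability at least $1-e^{-\delta}$. \qed

\paragraph{Remark} Theorem 3.1 of \cite{gao} also asserts almost sure weak convergence of the empirical measure of the triples $(\theta^{(\tau)}_{t,j},w^{(\tau)}_{t,j},t)$ to $\rho^{(\tau)}$. To recover it, apply Steps II and III to $\chi(X^\tau(\theta,t),X^\tau(w,t),t)$ for a Lipschitz test function $\chi$, and use $\|\widehat X^\tau-X^\tau\|_\infty\le C\cE$. With $\delta=2\log(2ML)$, the failure probabilities are summable over all pairs $(L,M)$, and $\err\to0$ as $L\to\infty$. The Borel--Cantelli lemma, for countably many $\chi$ and $\tau_0$, gives the assertion.

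\section{Proofs of main results in Section \ref{sec:global}}\label{app:global}

\subsection{Small correlations imply small risk}
Differentiating Assumption \ref{a4}(i) at $c=0$ gives $g(T,\alpha)=\Phi(T,\alpha_2)\alpha_1$, where $\Phi(T,\alpha_2)=\nabla_{\alpha_1}g(T,0,\alpha_2)$. Define
\[
A_{\nu,t}(\alpha_2)=\tfrac12\E\big[\Phi(T_\nu(H,t),\alpha_2)^\top p_\nu(H,t)\big].
\]
The $\alpha_1$-component of $G_\nu(\alpha,t)$ is then $A_{\nu,t}(\alpha_2)+\lambda\alpha_1$.

\begin{lemma}[Risk bound]\label{lem:risk}
For all $r,\eta>0$ there is $\Gamma$ such that every diffuse configuration $\nu$ on $Z_r$ and every $t\in[0,1]$ satisfy
\[
R(\nu)\le\eta+\Gamma\max_{\cK}|A_{\nu,t}| .
\]
The constant $\Gamma$ depends only on $r$, $\eta$, $g$, $\cK$ and the parameters of the assumptions.
\end{lemma}

\begin{proof}
Since $\nu$ is diffuse, \eqref{eq:T} and \eqref{eq:p} are ODEs, and Gr\"onwall's inequality also applies in the reverse direction. It gives
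\[
|H-H'|\le C_r|T_\nu(H,t)-T_\nu(H',t)|,\qquad|p_\nu(H,1)|\le C_r|p_\nu(H,t)| .
\]
By the first bound and Lemma \ref{lem:stab}(ii), $p_\nu(H,t)=F(T_\nu(H,t))$ for a $C_r$-Lipschitz map $F$. Extend each coordinate of $F$, with the same Lipschitz constant, to a ball of radius $C_r$ that contains all states.

The extension belongs to the class of maps on this ball that are bounded by $C_r$ and $C_r$-Lipschitz. This class is compact by the Arzel\`a--Ascoli theorem. So, given $\zeta>0$, Assumption \ref{a4}(ii) provides finitely many finite sums $\sum_kg(\cdot,\alpha^k)$, with $\alpha^k_2\in\cK$, such that every map in the class is uniformly within $\zeta$ of one of them. (Scalar coefficients are absorbed into $\alpha_1^k$.) Let $\Gamma_0$ be the largest value of $\sum_k|\alpha^k_1|$ among these sums. For the sum that approximates $F$,
\begin{equation}\label{eq:test}
\begin{aligned}
\E|p_\nu(H,t)|^2&=\E\ip{F(T_\nu(H,t))}{p_\nu(H,t)}\\
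&\le\zeta\,\E|p_\nu(H,t)|+2\sum_k\ip{\alpha_1^k}{A_{\nu,t}(\alpha_2^k)}
\le C_r\zeta+2\Gamma_0\max_\cK|A_{\nu,t}| .
\end{aligned}
\end{equation}
By the second bound, $R(\nu)\le C_r\E|p_\nu(H,t)|^2$. A small enough $\zeta$ gives the claim.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:global} and \ref{thm:cover}}
Put $\nu^\tau=\nu_{\rho^{(\tau)}}$ and $\nu=\nu_{\rho_\infty}$. By condition (i), these are diffuse configurations on $Z_{R_\infty}$ for large $\tau$, and $\nu^\tau\to\nu$ weakly.

\step{Step I: Show that the limit is stationary at every depth.} By Lemma \ref{lem:stab}(ii),(iv), $Q(\nu^\tau)\to Q(\nu)$, and $G_{\nu^\tau}\to G_\nu$ uniformly on $Z_{R_\infty}$. Proposition \ref{prop:flow}(i) then gives
\[
\frac d{d\tau}Q(\nu^\tau)\longrightarrow-2\int|G_\nu|^2d\nu .
\]
Since $Q\ge0$, this limit is $0$. Hence the function
\[
t\mapsto\int\min\{1,\ |G_\nu(\theta,t)|+|G_\nu(w,t)|\}\,d\rho_{\infty,t}
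\]
vanishes almost everywhere. It is continuous, because $G_\nu$ is continuous and $\rho_\infty\in\cP$. So it vanishes at $t^*$, and $G_\nu(\cdot,t^*)=0$ on $\Sigma_{t^*}$. With $A=A_{\nu,t^*}$, the $\alpha_1$-component of this identity reads
\begin{equation}\label{eq:stat}
A(\alpha_2)=-\lambda\alpha_1\qquad\text{for all }(\alpha_1,\alpha_2)\in\Sigma_{t^*}.
\end{equation}

\step{Step II: Bound $A$ on $\cK$.} Under (ii$^\circ$), equation \eqref{eq:stat} gives $\max_\cK|A|\le\lambda R_\infty$.

Under (ii), fix a unit vector $v$ in the $\alpha_1$-space. The rays through $v$ and $-v$ both join the two spheres, so $av\in\cD$ and $-bv\in\cD$ for some $a,b>0$. For $\alpha_2\in\cK$, add the two instances of \eqref{eq:stat} with weights $b$ and $a$:
\[
(a+b)A(\alpha_2)=-\lambda abv+\lambda abv=0 .
\]
Thus $\max_\cK|A|=0$.

\step{Step III: Return to the finite network.} Choose $\tau_0>0$ with $Q(\nu^{\tau_0})\le Q(\nu)+\epsilon/2$. Apply Lemma \ref{lem:risk} with $r=R_\infty$ and $\eta=\epsilon/2$. The penalty of $\nu$ is at most $\lambda R_\infty^2/2$, so
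\[
Q(\rho^{(\tau_0)})\le\epsilon+\Gamma\max_\cK|A|+\lambda R_\infty^2/2\le\epsilon+C_2\lambda .
\]
Here $C_2=R_\infty^2/2$ under (ii), and $C_2=R_\infty^2/2+\Gamma R_\infty$ under (ii$^\circ$). The objective $\widehat Q$ does not increase along \eqref{eq:GF}. So on the event of Theorem \ref{thm:approx}, every $\tau\ge\tau_0$ satisfies
\[
\widehat R(\Theta^{(\tau)})\le\widehat Q(\Theta^{(\tau_0)})\le Q(\rho^{(\tau_0)})+C_1\,\err\le\epsilon+C_1\,\err+C_2\lambda .
\]
This proves both theorems. \qed

\paragraph{Remark (separation and weight decay)} Subtracting the two instances of \eqref{eq:stat} in Step II gives $\lambda(a+b)=0$. So under the other hypotheses of Theorem \ref{thm:global}, condition (ii) forces $\lambda=0$.

\paragraph{Remark (dependence on $\epsilon$)} The landscape lemma of \cite[Lemma E.1]{gao} has no additive error like our $\eta$. Its proof, however, bounds $R(\rho)^{1/2}$ by a constant multiple of $R(\rho)$, which fails when the risk is small.

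When $\cH$ is finite, $\eta$ can be removed. Let $\mu_{\min}$ be the smallest mass of a data point, and let $P=\max_H|p_\nu(H,t)|$, which we may assume positive. The states $T_\nu(H,t)$ are uniformly separated, so the maps $F/P$ extend to a compact class that depends on $\cH$ but not on $\nu$ or $t$. Approximating $F/P$ as in \eqref{eq:test} gives
\[
\mu_{\min}P^2\le\zeta P^2+2P\,\Gamma_0\max_\cK|A_{\nu,t}| .
\]
Take $\zeta=\mu_{\min}/2$ and use $R(\nu)\le C_rP$. Then Lemma \ref{lem:risk} holds with $\eta=0$ and a constant $\Gamma$ that depends on $\mu$. So $C_2$ in Theorem \ref{thm:cover} is independent of $\epsilon$.

\section{Assumption verification for a concrete example}\label{app:example}
This example is artificial. Its only purpose is to show that our hypotheses are consistent.

Let $0\le\lambda\le1$, $\mu=\delta_0$ and $y=2\lambda$. Let $w=(\alpha_1,\alpha_2)=(a,b)$ with $a,b\in\R^{D\times(N+1)}$, and set
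\[
h(T,w)=a\,\kappa(b)\,\sigma\big(\ip bT/\kappa(b)\big),\qquad\kappa(b)=\sqrt{1+|b|^2},\qquad\sigma=\cos+\sin .
\]
Let $\cK$ be the closed unit ball. Under $\rho_{0,t}$, for every $t$, let $\theta=0$, let $b$ be uniform on $\cK$, and let $a=\kappa(b)E$. Finally, put $f(T,\theta)=-\int h(T,w)\,d\rho_{0,t}$.

Assumption \ref{a1} is clear, and Assumptions \ref{a2} and \ref{a3} follow by differentiation. The derivatives of $\sigma(\ip\xi T)$ in $\xi$ at $\xi=0$ are, up to sign, all the monomials in $T$. So Assumption \ref{a4} holds by the Weierstrass theorem.

The two encoders cancel under $\rho_0$, so $T_{\rho_0}\equiv0$ and $p_{\rho_0}\equiv-2\lambda E$. On the support of $\rho_0$ we get $G_{\rho_0}(\theta,t)=0$ and
\[
G_{\rho_0}(w,t)=\lambda\big(a-\kappa(b)E,\ \ b-\ip aE\,b/\kappa(b)\big)=0 .
\]
The flow is therefore constant, and (i) and (ii$^\circ$) hold with $R_\infty=2$.

For $\lambda=0$, take $w$ uniform on the ball of radius $2$ instead, with $f$ defined by the same formula. The flow is again constant, and (ii) holds with $\cD$ the unit sphere.

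\end{document}
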